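# Online Chore Division

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Walsh's online cake cutting problem when the resource is a chore. There are $n$ players, $n$ is known, and their costs are additive, atomless and fixed before any coin is tossed. For all $\varepsilon,\delta>0$, we give a randomized procedure that keeps only one player waiting and is $\varepsilon$-envy free with probability $1-\delta$. If the first two players have different costs, it can be made exactly proportional as well. Such guarantees are possible for a fixed timetable exactly when the room never empties between arrivals. These procedures use disconnected pieces. We then require every player to leave at once with a single interval. In the worst arrival order, the least probability that someone pays more than $C/n$ is $\Theta(e^{-C/2})$ as $n\to\infty$. In a uniformly random order, everyone can be given cost at most $(1+o(1))/n$ with high probability.

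## 1 Introduction

> *The party is over and the kitchen must be cleaned. Your friends have promised to help, but they drop in one at a time and cannot stay. One hates the oven, another the drains, and you only learn this when they turn up. Can you share out the work so that nobody wants to swap?*

Walsh [1] introduced fair division with arriving and departing players. He proved that no online cake cutting procedure is proportional or envy free, and therefore turned to properties that ignore whatever happened before a player arrived. He closed by proposing chores as a direction for future work.

His impossibility carries over to deterministic procedures for chores. With randomization, however, the two problems come apart. Cake that a latecomer loves may already have been eaten, but work that a latecomer hates can be passed to someone who is still there. We use this to recover the classical properties, in which players compare themselves with everybody and measure their share against the whole chore. We assume no prior, no list of types and no bound on densities. We do assume that costs are fixed before the coins are tossed.

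There are two main results.

* **One waiting player is enough** (Theorems 3 and 4). With disconnected pieces and any arrival order, additive envy and the probability of failure can both be made arbitrarily small. Exact proportionality can be added whenever the first two players differ. We identify exactly which timetables allow this.
* **The Dubins-Spanier guarantee survives online, up to lower order terms** (Theorem 6). Suppose each player marks the chore into $N$ intervals that she would accept. Offline, $N$ players suffice to cover the chore with one acceptable interval each. Online, in random order and with nobody waiting, $N+O(N^{4/5}\log N)$ players suffice with high probability.

We also show that the first result needs both randomness and some slack (Theorems 1 and 2). For connected pieces in the worst order with nobody waiting, we find the asymptotic failure probability to within a constant factor (Theorem 5).

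## 2 Online chore division

The chore is the interval $[0,1)$. A *piece* is a finite, possibly empty, union of half-open intervals. There are $n\ge3$ players, and $n$ is known. Player $i$ has a cost function $c_i$, which is an atomless probability measure on the chore.

Players arrive one at a time and reveal their costs on arrival. Except in Section 8, we number them in arrival order. Player $i$ departs with a piece $X_i$ that cannot be changed later. The pieces must partition the chore. The *remainder* is the part not yet taken away.

A procedure has *room $k$* iff at most $k$ players are ever present together. With room 1, everyone leaves before the next arrival. Walsh's online cut-and-choose and mark-and-choose procedures have room 2.

Procedures may toss coins. The costs may be chosen with full knowledge of the procedure, but not of its coins.

## 3 Desirable properties

### 3.1 Proportionality

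An allocation is *$N$-fair* iff $c_i(X_i)\le 1/N$ for all $i$. It is *proportional* iff it is $n$-fair. When we say that a property holds with some probability, we mean that the realized allocation satisfies it for all players at once.

### 3.2 Envy freeness

An allocation is *$\varepsilon$-envy free* iff $c_i(X_i)\le c_i(X_j)+\varepsilon$ for all $i,j$. Averaging over $j$ gives $c_i(X_i)\le 1/n+\varepsilon$. It is *envy free* iff this holds with $\varepsilon=0$.

### 3.3 Strategy proofness

A procedure is *truthful for a player* iff she cannot lower her cost by lying, whatever the other reports and the outcome of the coins.

### 3.4 Connectedness

An allocation is *connected* iff every nonempty piece is an interval. Our connected procedures ask each player only for at most $N-1$ *marks*, which cut the chore into at most $N$ *cells*. She *accepts* any interval contained in one of her cells. Such a procedure *succeeds* iff it allocates the whole chore in accepted intervals.

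If every cell costs at most $1/N$, success gives an $N$-fair allocation. Additivity plays no other role in these procedures. For any cost that is monotone under inclusion, a successful run charges no player more than her worst cell. All cuts are made at marks, so this also covers indivisible chores arranged on a path.

## 4 General results

We begin with the limits on what can be achieved. With a room of fixed size, deterministic procedures must lose a logarithmic factor.

**Theorem 1.** *Let $N\ge2$. If a deterministic procedure with room $k$ is always $N$-fair, then $(1-1/N)^n\le (k-1)/N$. If $N$ is an integer and $(1-1/N)^{n-1}\le 1/N$, such a procedure exists with room 2. Hence, for fixed $k\ge2$, the least cost that can be guaranteed deterministically is $(1+o(1))(\ln n)/n$.*

**Proof:** Let $r$ denote the current length of the remainder. Give each arriving player a cost that is uniform on the remainder, or any cost if it is empty. Her *capacity* is the value of $r/N$ when she arrives. She cannot take a greater length than this. Let
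$$\Psi=r-(\text{total capacity of those present})+\frac{k-1}{N}.$$
A departure does not decrease $\Psi$. Just before an arrival, at most $k-1$ players are present, so $r\le\Psi$. The arrival therefore decreases $\Psi$ by $r/N\le\Psi/N$. Initially $\Psi\ge1$, and finally $\Psi=(k-1)/N$. This proves the first claim.

For the second, player 1 waits. Every other player cuts the remainder into $N$ pieces of equal cost to herself, and takes the one that is costliest to player 1. What is finally left costs player 1 at most $(1-1/N)^{n-1}$. ∎

Our next lower bounds use a *tiny random interval*. This is one of $m$ equal intervals of the chore, chosen uniformly and independently of the procedure's coins. As $m\to\infty$, the probability that it lies inside a given piece tends to the length of that piece. By bounded convergence, the same holds on average for a random piece that does not depend on the interval or on $m$. A failure probability proved for such a random instance holds, by averaging, for some fixed instance.

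**Theorem 2.** *For every randomized procedure with room $k<n$, there is an instance with $c_1=\dots=c_{n-1}$ on which it fails to be proportional, and so fails to be envy free, with probability at least $(n-k)/(3n)$.*

**Proof:** Let the first $n-1$ costs be uniform. At least $n-k$ players depart before player $n$ arrives. Let $A$ be the event that every player who does so takes length exactly $1/n$.

If $\Pr(A)\le1/2$, let $c_n$ be uniform too. Proportionality then requires $A$.

Otherwise, let $c_n$ be zero on a tiny random interval and uniform elsewhere. With probability at least $(n-k)/(2n)-o(1)$ as $m\to\infty$, the event $A$ occurs and this interval has gone before player $n$ arrives. If the others then take length at most $1/n$ each, player $n$ takes length at least $1/n$. This costs her more than $1/n$. ∎

For a cake, the obstruction is much stronger. Suppose $n-k$ uniform players have each left with nearly $1/n$, and the last player likes only a tiny random interval. With probability nearly $1-k/n$, nothing that she values remains. For a chore, we now show that the loss in Theorem 2 can be made arbitrarily small.

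## 5 Online Mark-and-Return

The first player acts as *host* and stays to the end. The procedure has two integer parameters, $M$ and $K$.

1. The host marks the chore into $M$ *slices*, each costing her $1/M$.
2. Each slice independently gets a uniformly random colour from $\{1,\dots,n\}$. Let $B_j$ be the set of slices of colour $j$.
3. Player $j\ge2$ is offered $B_j$. She returns its $K$ costliest slices (all of them if there are fewer) and departs with the rest.
4. The host takes $B_1$ and all returned slices.

**Running Example:** Suppose there are three players, whose costs are uniform on $[0,1)$, $[0,\frac12)$ and $[0,\frac1{100})$ respectively. Take $M=100$ and $K=1$. The first two players each expect their colour to cost $\frac13$, with little variation. The third player's whole cost lies in one slice. Without step 3, she would pay 1 with probability $\frac13$. Instead she can return that slice and pay nothing. The returns add at most $\frac2{100}$ to the host's cost.

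However finely the host cuts, a later player's cost may be concentrated on a few slices. So the cost of a random bundle need not be close to its mean. What is close to its mean, for every cost function, is the cost of the bundle after its worst slices are removed.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1)$.*

*(a) With suitable $K$ and $M=O(n\varepsilon^{-3}\log(n/\delta))$, online mark-and-return is $\varepsilon$-envy free with probability at least $1-\delta$. It has room 2 and is truthful for every player but the first.*

*(b) Suppose $c_1\ne c_2$, and let $\Delta=\max_x|c_1([0,x))-c_2([0,x))|$. With biased colours, drawn once player 2 has arrived, the procedure is both $\varepsilon$-envy free and exactly proportional with probability at least $1-\delta$. The number of slices is polynomial in $n$, $1/\varepsilon$, $1/\Delta$ and $\log(1/\delta)$.*

**Proof:** For a tolerance $\lambda\le\varepsilon/8$, put
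$$K=\lceil\lambda^{-2}\ln(2n/\delta)\rceil,\qquad M=\lceil nK/\lambda\rceil.$$
For a set $X$ of slices, let $f_i(X)$ be its cost to player $i$ after she deletes its $K$ costliest slices. Adding a new slice $\sigma$ raises $f_i(X)$ by the smaller of $c_i(\sigma)$ and the $K$th largest cost in $X$, taken to be zero if $|X|<K$. The $K$th largest cost is at most $1/K$. Hence
$$f_i(\emptyset)=0,\qquad 0\le f_i(X\cup\{\sigma\})-f_i(X)\le\min\{c_i(\sigma),1/K\}.\tag{1}$$

Each $X_j$ contains all but at most $K$ slices of $B_j$, so $c_i(X_j)\ge f_i(B_j)$. A player $i\ge2$ pays exactly $f_i(B_i)$. The host pays at most $f_1(B_1)+nK/M$. In particular, for all $i,j$,
$$c_i(X_i)\le f_i(B_i)+\lambda,\qquad c_i(X_j)\ge f_i(B_j)-\lambda.\tag{2}$$
The fairness claims will use only (1), (2) and the fact that the functions $f_i$ do not depend on the colours.

McDiarmid's inequality [2] concerns a function of independent variables that changes by at most $d_\sigma$ when variable $\sigma$ changes. It states that the function deviates from its mean by more than $\lambda$ with probability at most $2\exp(-2\lambda^2/\sum d_\sigma^2)$. For $f_i(B_j)$, property (1) gives
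$$\sum_\sigma d_\sigma^2\le\frac1K\sum_\sigma c_i(\sigma)=\frac1K.$$
The probability of such a deviation is thus at most $2e^{-2\lambda^2K}\le\delta/n^2$. So with probability at least $1-\delta$, for all $i,j$,
$$c_i(X_i)\le\mathbb E f_i(B_i)+2\lambda,\qquad c_i(X_j)\ge\mathbb E f_i(B_j)-2\lambda.\tag{3}$$

(a) Take $\lambda=\varepsilon/8$. The two expectations in (3) are equal, so envy is at most $4\lambda$. The report of a player other than the host affects only which slices she returns, so she cannot gain by lying.

(b) Choose $E=[0,x)$ or $E=[x,1)$ with $c_2(E)-c_1(E)=\Delta>0$, and make one extra cut at $x$. Put
$$g=\mathbf 1_E-\frac{c_1(E)+c_2(E)}2,\qquad\kappa=\frac{\varepsilon}{4n},\qquad\beta=\frac{\kappa\Delta}{n},\qquad\lambda=\frac\beta2.$$
The function $g$ is constant on each slice and satisfies $|g|\le1$. Its integrals against $c_1$ and $c_2$ are $-\Delta/2$ and $\Delta/2$.

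Colour the slices independently. Each colour $j\ge3$ has probability $1/n-\beta$. Colours 1 and 2 have probabilities
$$\frac1n+\frac{(n-2)\beta}{2}+\kappa g\qquad\text{and}\qquad\frac1n+\frac{(n-2)\beta}{2}-\kappa g.$$
These probabilities are positive and sum to 1. Since $\kappa\Delta=n\beta$, every player has $\mathbb E\,c_i(B_i)=1/n-\beta$. By (1) we have $f_i\le c_i$, so (3) gives $c_i(X_i)\le1/n$.

On any slice, the probabilities of two colours differ by at most $2\kappa$. Changing the inclusion probabilities one slice at a time and using (1), we get
$$|\mathbb Ef_i(B_i)-\mathbb Ef_i(B_j)|\le2\kappa\sum_\sigma c_i(\sigma)=2\kappa.$$
Envy is therefore at most $4\lambda+2\kappa\le\varepsilon$. ∎

A single disagreement between the first two players thus pays for exact proportionality for everyone. By Theorem 2, we can neither drop the hypothesis of (b) nor take $\varepsilon=0$ in (a).

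## 6 Other departure orders

What if nobody is willing to stay to the end? A *timetable* is a fixed sequence of arrivals and departures. It is *unbroken* iff every player but the first arrives while someone else is present. For example, each player might leave just after the next arrives, as in Walsh's mark-and-choose procedure.

**Theorem 4.** *A timetable admits, for all $\varepsilon,\delta\in(0,1)$, a procedure that is $\varepsilon$-envy free with probability at least $1-\delta$ iff it is unbroken. If it is unbroken and $c_1\ne c_2$, exact proportionality can be achieved at the same time.*

**Proof:** Suppose the timetable is unbroken. Player 1 is then present when player 2 arrives. At that moment, choose $\lambda$, $K$ and the colour probabilities as in Theorem 3. Put
$$\eta_t=\frac1K\Big(\frac\lambda n\Big)^{n-t}.$$
Player 1 marks slices that cost her at most $\eta_1$ each, with the extra cut at $x$ in the biased case. The slices are then coloured. Let $A_1$ be the set of all slices, and let
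$$A_t=\{\sigma\in A_{t-1}:c_t(\sigma)\le\eta_t\}.$$
These sets do not depend on the colours.

Assign $B_1$ to player 1. When player $t\ge2$ arrives, assign her $B_t\cap A_t$. Also assign all unassigned slices of $A_{t-1}\setminus A_t$ to some earlier player who is present. Players depart with whatever has been assigned to them. A slice of colour $t$ is assigned no later than arrival $t$, so the whole chore is allocated.

The functions $f_t(X)=c_t(X\cap A_t)$ satisfy (1). For $u>t$, the set $A_{u-1}\setminus A_u$ has at most $1/\eta_u$ slices. Each of them lies in $A_t$, and so costs player $t$ at most $\eta_t$. Hence
$$c_t(A_t\setminus A_n)\le\sum_{u>t}\frac{\eta_t}{\eta_u}\le\lambda.$$
We have $X_t\subseteq(B_t\cap A_t)\cup(A_t\setminus A_n)$, and $X_j\supseteq B_j\cap A_n$ for every $j$. This gives (2), and the proof of Theorem 3 applies.

Conversely, suppose the room is empty just before player $t\ge2$ arrives. Take $\varepsilon=1/(2n^2)$. Let the first $t-1$ costs be uniform, and let all the others be uniform on the same tiny random interval.

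If one of the first $t-1$ players takes length more than $1/n+\varepsilon$, the allocation is not $\varepsilon$-envy free. Otherwise they leave length at least $1/(2n)$. If the tiny interval lies in what they leave, some later player pays at least $1/(n-1)>1/n+\varepsilon$. So on some instance the procedure fails with probability at least $1/(3n)$. ∎

Unlike mark-and-return, this procedure uses a number of slices that is at least exponential in $n$.

## 7 Online Split-and-Close

The procedures so far produce many small slices and make someone wait. We now ask for connected pieces and room 1.

A *gap* is a maximal interval of the remainder. In online split-and-close, an arriving player reports her marks and acts as follows, unless nothing remains.

* If some gap has none of her marks in its interior, she takes it. This is a *closing step*.
* Otherwise, her $b$ marks inside the $G$ gaps cut them into $b+G$ parts, and she takes one uniformly at random. This is a *random step*.

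**Running Example:** With $N=2$, our three players mark $\frac12$, $\frac14$ and $\frac1{200}$. If the first player draws $[0,\frac12)$, the second closes the remaining gap. Otherwise the second draws one half of $[0,\frac12)$. If she draws $[0,\frac14)$, the third closes the remaining gap. The procedure succeeds with probability $\frac34$.

**Theorem 5.** *For any integer $N\ge2$ and any fixed arrival order, online split-and-close fails with probability at most*
$$27\,(1-1/N)^{(n-1)/2}.$$
*For $N\ge4$, every randomized procedure with room 1 has an instance on which it fails to return a connected $N$-fair allocation with probability at least*
$$\big(1-1/(N-3)\big)^{(n-1)/2}.$$

When $n/N\to C$ and $n\to\infty$, these bounds tend to $27e^{-C/2}$ and $e^{-C/2}$.

**Proof:** Let $\theta=1-1/N$. Let $R_t$ be the remainder after $t$ steps, and $G_t$ its number of gaps. We prove the more general upper bound
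$$\Pr(R_n\ne\emptyset)\le27\,\theta^{(n-G_0)/2}\tag{4}$$
for any starting remainder with $1\le G_0\le N$ gaps. The right side exceeds 1 if $n<3N$, so assume $n\ge3N$. A player who faces at least $N$ gaps makes a closing step. Hence $G_t\le N$ throughout.

*A fixed point is unlikely to survive.* Fix $z\in R_0$. We claim that $\mathbf 1[z\in R_t]\,\theta^{-(t+G_t)/2}$ is a supermartingale. A closing step leaves $t+G_t$ unchanged. In a random step, each part is drawn with probability $p=1/(b+G)$. The quantity $(t+G_t)/2$ rises by $y=\frac12$ for the $2G$ parts at the ends of gaps, and by $y=1$ for the other $b-G$ parts. So $\mathbb Ey=bp$. By convexity, $\theta^{-y}\le1+y/(N-1)$. If $z$ has survived so far, then
$$\mathbb E\big[\mathbf 1[z\text{ survives}]\,\theta^{-y}\big]\le\mathbb E\,\theta^{-y}-p\le1+\frac{bp}{N-1}-p\le1.$$
This proves the claim. Since $G_t\ge1$ when $z$ survives,
$$\Pr(z\in R_t)\le\theta^{(t+1-G_0)/2}.\tag{5}$$

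*The last $3N$ players finish the chore.* Let $t_0=n-3N$. For $t>t_0$, let $b_t$ be the number of marks of player $t$ inside the gaps of $R_{t-1}$. Let $p_t=1/(b_t+G_{t-1})$ if step $t$ is random, and $p_t=0$ otherwise. Put
$$S_t=\prod_{t_0<u\le t}(1-p_u)>0,\qquad W_t=b_t/S_{t-1}.$$
The marks are fixed in advance, so $p_t$ is determined before step $t$. Hence $\mathbf 1[z\in R_t]/S_t$ is a supermartingale for $t\ge t_0$. Summing over the marks of player $t$ and using (5) gives
$$\mathbb EW_t\le(N-1)\,\theta^{(t_0+1-G_0)/2}.$$

Suppose $R_n\ne\emptyset$, and let $j$ of the last $3N$ steps be random. Then $1\le G_n\le N+j-(3N-j)$, so $j>N$. In a random step $G_{t-1}\le b_t$, and so
$$S_{t-1}-S_t=S_{t-1}p_t\ge\frac1{2W_t}.$$
The sum of $1/W_t$ over these $j$ steps is therefore at most 2. By Cauchy-Schwarz, $\sum_{t>t_0}W_t\ge j^2/2>N^2/2$. Markov's inequality bounds the probability of this by
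$$6\,\theta^{(t_0+3-G_0)/2}=6\,\theta^{-3(N-1)/2}\,\theta^{(n-G_0)/2}\le6e^{3/2}\,\theta^{(n-G_0)/2}.$$
This proves (4).

*The lower bound.* Let $I_1=[0,1)$. Given $I_t$, discard a fraction slightly above $1/N$ from each end, cut the rest into many equal intervals, and choose $I_{t+1}$ uniformly among them. Player $t$ has uniform cost on $I_t$. Call step $t$ a *hit* if $X_t$ meets $I_{t+1}$.

The piece $X_t$ is chosen without knowledge of $I_{t+1}$. If it is an interval of cost at most $1/N$, it hits with conditional probability at most $1/(N-2)$ plus an error that we can make arbitrarily small. Fix the construction so that this probability is at most $1/(N-3)$.

Consider a run that returns a connected $N$-fair allocation. It covers $I_{n+1}$, so it has a first hit, say at step $t$. At that time $I_t$ is untouched, and $X_t$ reaches neither end of $I_t$. This step therefore splits a gap in two. The number of gaps goes from 1 to 0 and falls by at most one per step, so the run has at most $(n-1)/2$ splitting steps.

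The procedure thus fails unless one of its first $\lfloor(n-1)/2\rfloor$ splits with an interval of cost at most $1/N$ is a hit. The stated bound follows, and averaging gives a fixed instance. ∎

By lowering $N$ as time runs out, we can always finish the chore.

**Corollary.** *There is a procedure with room 1 that always returns a connected allocation and, for any fixed arrival order, has $\mathbb E\max_i c_i(X_i)\le96/n$.*

**Proof:** If $n<24$, give everything to the first player. Otherwise let $N_0$ be the largest power of two with $24N_0\le n$. In phase $j=0,1,\dots$, run split-and-close on $12N_j$ new players, with parameter $N_j=N_0/2^j$.

A phase starts with at most $2N_j$ gaps, and at most $N_j$ remain after its first $N_j$ players. If $N_j\ge2$, then by (4) the others fail to finish with probability at most $27e^{-5}<1/4$. If $N_j=1$, there are no marks and the phase always finishes. The expected largest cost is at most $\sum_j4^{-j}/N_j\le2/N_0<96/n$. ∎

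## 8 Online moving knife

In the Dubins-Spanier procedure [3] for chores, the player whose next mark is farthest from the knife takes the chore up to that mark. The knife then reaches or passes a mark of every other player, so $N$ players suffice.

Now suppose that the marks are arbitrary, but the players arrive in uniformly random order and leave at once. We cannot simply let each player advance the knife to her next mark. If the marks are regular grids with independent random shifts, each player advances only half a cell on average.

Instead we use a few early players to run a moving knife over the whole chore in advance. This cuts it into *tasks*, each accepted by a small but definite fraction of the population. Later players are matched to these tasks.

Put
$$\gamma=N^{-1/5}\ln N,\quad J=\lceil N^{1/5}+\ln N\rceil,\quad K=\lceil N^{4/5}\rceil,\quad s=\lceil N^{3/5}\rceil,\quad p=\frac{1-3\gamma}{J}.$$
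Each player gets an independent uniform label in $[0,1]$ to break ties. Let $z_i(x)$ be the first mark of player $i$ strictly to the right of $x$, or 1 if there is none. Write $i\succeq_x h$ iff $z_i(x)>z_h(x)$, or these are equal and the label of $i$ is at least that of $h$.

**Planning.** The knife starts at $x=0$. Every player, seen or not, has weight $w_i=1$. There are $J$ stages. In each stage, the next $s$ players form a *sample*: they report their marks and leave with nothing. We then repeat the following $K$ times, stopping if the knife has reached 1.

1. Find the $\succeq_x$-highest player $h$ in the sample such that the sampled players $i\succeq_xh$ have total weight at least $ps$. If there is none, the procedure fails.
2. Record the task $T=[x,z_h(x))$. For every player $i$, put $a_{iT}=w_i/K$ if $i\succeq_xh$, and $a_{iT}=0$ otherwise.
3. Move the knife to $z_h(x)$.

At the end of the stage, we subtract from each $w_i$ the numbers $a_{iT}$ for the tasks of that stage. A later player's numbers can be computed when she arrives, from her marks, her label and the recorded choices.

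**Assignment.** A task is *open* until it is taken. The *load* $d_i$ of player $i$ is the sum of $a_{iT}$ over open tasks. An arriving player takes the open task $T$ with probability $a_{iT}/d_i$, or takes nothing if $d_i=0$.

**Theorem 6.** *There is a constant $c$ such that the following holds for all sufficiently large $N$. If $n\ge N+cN^{4/5}\ln N$ players, each with at most $N-1$ marks, arrive in uniformly random order, then the online moving knife procedure succeeds with probability at least $1-N^{-2}$.*

*In particular, for additive costs and random order, a procedure with room 1 returns, with probability $1-O(n^{-2})$, a connected allocation in which every player pays at most*
$$\frac{1+O(n^{-1/5}\log n)}{n}.$$

**Proof:** We may assume $n=\lceil N+cN^{4/5}\ln N\rceil$, by conditioning on the set of players who fill that many first positions. We also condition on their labels, which are distinct. Let $U_t$ be the set of players still to come after $t$ arrivals.

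Each stage creates at most $K$ tasks, so weights stay in $[0,1]$. Hence
$$0\le a_{iT}\le1/K,\qquad\sum_Ta_{iT}\le1.$$
If $a_{iT}>0$, then player $i$ accepts $T$. It remains to show that the tasks cover the chore and that they are all taken.

*Step 1: the samples represent the later players.* We use the Chernoff bound for sampling without replacement [4]. Let $\phi$ take values in $[0,1]$ and have mean $\mu$ on a finite set, and let $\alpha\le1$. The average of $\phi$ on a uniformly random subset of fixed size at least $s$ is within $\alpha\max\{\mu,p\}$ of $\mu$, except with probability $2e^{-\alpha^2ps/3}$. For $\alpha=\gamma/10$, this probability is $e^{-\Omega(\ln^2N)}$.

Condition on everything before stage $j$. This fixes the current weights. Consider all functions
$$\phi(i)=w_i\,\mathbf 1[i\succeq_xh],$$
where $h$ is any player and $x$ is 0 or a mark of any player. There are $O(N^3)$ of them. They include $w$ itself, and the function $i\mapsto Ka_{iT}$ for any task that this stage might create.

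The sample of stage $j$ is a uniformly random subset of $U_{(j-1)s}$. So is each $U_t$ with $Js\le t\le n-s$. Take a union bound over stages, functions and times. With probability $1-e^{-\Omega(\ln^2N)}$, all these averages obey the Chernoff estimate. Call this event $\mathcal E$.

By the choice of $h$, the sample average of $Ka_{iT}$ lies in $[p,p+1/s]$, and $1/s=o(\gamma p)$. So on $\mathcal E$, every task satisfies
$$\frac{(1-\gamma)p}{K}\le\frac1{|U_t|}\sum_{i\in U_t}a_{iT}\le\frac{(1+\gamma)p}{K}\qquad(Js\le t\le n-s).\tag{6}$$

*Step 2: on $\mathcal E$, the knife reaches 1.* There are at most $JK$ tasks. By (6), the average weight on $U_{Js}$ is always at least
$$1-J(1+\gamma)p\ge2\gamma.\tag{7}$$
Since $p=o(\gamma)$, the event $\mathcal E$ then ensures that each sample has average weight at least $p$. The required player $h$ therefore always exists.

Suppose the knife is still short of 1 after all $JK$ tasks. Fix a player $i$. Whenever $i\not\succeq_xh$, the interval $(x,z_h(x)]$ contains one of her marks. These intervals are disjoint, so this happens at most $N-1$ times. Thus $i\succeq_xh$ for at least $JK-N\ge K\ln N$ tasks.

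A stage with $\ell$ such tasks multiplies $w_i$ by $1-\ell/K\le e^{-\ell/K}$. Every final weight is therefore at most $1/N$. This contradicts (7).

*Step 3: all loads fall together.* Put
$$q=(1-\gamma)p/K,\qquad\text{so that}\qquad1/q=(1+O(\gamma))N.$$
Call a time $t\ge Js$ *good* if the tasks cover the chore and, for every task $T$, the average of $a_{iT}$ over $U_t$ is at least $q$. This is determined by the history up to time $t$. On $\mathcal E$, all times from $Js$ to $n-s$ are good. We do not condition on $\mathcal E$. Instead we bound the probability that the times stay good and yet some task stays open.

Loads never increase. If the current time is good and all loads are at most $D$, the next player takes any given open task $T$ with probability
$$\frac1{|U_t|}\sum_{i\in U_t:\,d_i>0}\frac{a_{iT}}{d_i}\ge\frac qD.\tag{8}$$

For the analysis, divide the arrivals into rounds, one for each value $D=1,\,1-\gamma,\,(1-\gamma)^2,\dots$ with $D\ge N^{-1/5}$. The round for $D$ has
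$$L=\lceil(1+4\gamma)\gamma D/q\rceil$$
arrivals. Suppose it starts with all loads at most $D$. We show that it is very likely to end with all loads at most $(1-\gamma)D$.

Fix a player $i$, and let $\xi\in[0,1/K]$ be the decrease in $d_i$ caused by one arrival. While the time is good and $d_i>(1-\gamma)D$, inequality (8) shows that $\xi$ has conditional mean at least $d_iq/D\ge(1-\gamma)q$. Since $e^{-y}\le1-(1-\gamma/2)y$ for $0\le y\le\gamma$,
$$\mathbb E\big[e^{-\gamma K\xi}\mid\text{past}\big]\le e^{-\gamma K(1-2\gamma)q}.$$
If $d_i$ ends the round above $(1-\gamma)D$, its total decrease was less than $\gamma D$. By iterating the last inequality and applying Markov's inequality, the probability that this happens with all times good is at most
$$\exp\big(\gamma^2KD-\gamma K(1-2\gamma)qL\big)\le e^{-\gamma^3KD}\le e^{-\ln^3N}.$$
Here we used $(1-2\gamma)(1+4\gamma)\ge1+\gamma$, which holds for $\gamma\le1/8$.

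There are $O(N^{1/5})$ rounds and $O(N)$ players. So the probability that the times stay good and some round misses its target is $e^{-\Omega(\ln^3N)}$. Since the values $\gamma D$ sum to at most 1, the rounds use at most $(1+4\gamma)/q+O(N^{1/5})$ arrivals.

*Step 4: the last tasks are taken.* If all rounds meet their targets, all loads are now at most $N^{-1/5}$. Allow $\lceil4\gamma/q\rceil$ further arrivals. By (8), the probability that the times stay good and a given task stays open is at most
$$\exp(-4\gamma N^{1/5})=N^{-4}.$$
There are at most $2N$ tasks. The total probability of failure is therefore at most $2N^{-3}+e^{-\Omega(\ln^2N)}\le N^{-2}$.

The analysis has used
$$Js+(1+8\gamma)/q+O(N^{1/5})=N+O(N^{4/5}\ln N)$$
arrivals. This is at most $n-s$ for a suitable $c$, as required.

For the last claim of the theorem, take the largest $N$ allowed by $n$, and ask each player for cells of cost $1/N$. ∎

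The leading term is optimal, since players with the same $N$ cells need $N$ intervals even offline. By Theorem 5, random order cannot be replaced by the worst order.

Step 2 explains why the argument is special to chores. When a task that a player would accept goes to someone else, she loses only one step of progress. When a piece of cake that she would accept goes to someone else, she may lose everything that she values.

## 9 Related work

The model, the impossibility for cake and the question about chores are due to Walsh [1]. Later work on divisible goods obtains guarantees by changing the model. Kash, Procaccia and Shah [5] let players stay and receive more over time. Li, Li and Li [6] allow resources to be recalled. Sinclair *et al.* [7] assume finitely many types and a known arrival distribution.

For indivisible goods, Kulkarni, Mehta and Shahkar [8] study maximin shares when arriving players belong to known types. Zhou [9] finds the sharp asymptotic dependence on the number of types.

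The closest work to ours is by Li, Lin, Miao and Wu [10] and by Li, Wang and Wu [11]. They study maximin shares of indivisible chores with arriving players. The latter paper uses randomization, so that idea is not new here, and we make no claim about their problem. To our knowledge, our guarantees of envy freeness, exact proportionality and connectedness have not been obtained before for chores with arriving players. The setting in which the chores arrive instead, as in Song *et al.* [12], is different.

We borrow several techniques. Dealing out small slices at random is a known route to nearly perfect divisions offline, where every player helps to cut; see Brânzei and Miltersen [13]. The return step is what lets one player do the cutting before the others are known. Random choice among a player's own cells appears in the work of Edmonds and Pruhs [14]. Planning from an initial sample follows Devanur and Hayes [15]. Our assignment phase is in the spirit of online matching in regular graphs, studied by Cohen and Wajc [16].

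## 10 Conclusions

Against costs fixed in advance, online chore division can come arbitrarily close to classical fairness with high probability. If pieces may be disconnected, an unbroken timetable is exactly what is needed. If pieces must be connected and nobody waits, a constant factor is achievable in expectation in any fixed order, and the factor tends to 1 with high probability in random order.

Several questions remain. Do polynomially many slices suffice for every unbroken timetable? How many spare players does Theorem 6 really need? We have no reason to think that the exponent $4/5$ is optimal. Finally, how large a room is needed for nearly proportional connected pieces in the worst order?

## References

[1] T. Walsh. Online cake cutting. arXiv:1007.0614, 2010. Published version: ADT 2011, arXiv:1106.5316.

[2] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

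[3] L. Dubins and E. Spanier. How to cut a cake fairly. *American Mathematical Monthly* 68, 1961.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[5] I. Kash, A. Procaccia and N. Shah. No agent left behind: dynamic fair division of multiple resources. *Journal of Artificial Intelligence Research* 51, 2014.

[6] B. Li, W. Li and Y. Li. Dynamic fair division problem with general valuations. arXiv:1802.05294, 2018.

[7] S. Sinclair, G. Jain, S. Banerjee and C. L. Yu. Sequential fair allocation: achieving the optimal envy-efficiency tradeoff curve. arXiv:2105.05308, 2021.

[8] P. Kulkarni, R. Mehta and P. Shahkar. Online fair division: towards ex-post constant MMS guarantees. arXiv:2503.02088, 2025.

[9] Z. Zhou. Sharp asymptotics for online maximin share allocation with known types. arXiv:2611.31732, 2026.

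[10] H. Li, Z. Lin, H. Miao and X. Wu. MMS allocation for chores with online agent arrivals. arXiv:2609.10960, 2026.

[11] H. Li, F. Wang and X. Wu. Randomized algorithm for MMS allocation of chores with online agent arrivals. arXiv:2610.15443, 2026.

[12] J. Song, B. Tao, W. Wang and Y. Zhang. Online MMS allocation for chores. arXiv:2507.14039, 2025.

[13] S. Brânzei and P. B. Miltersen. A dictatorship theorem for cake cutting. IJCAI 2015.

[14] J. Edmonds and K. Pruhs. Balanced allocations of cake. FOCS 2006.

[15] N. Devanur and T. Hayes. The adwords problem: online keyword matching with budgeted bidders under random permutations. EC 2009.

[16] I. R. Cohen and D. Wajc. Randomized online matching in regular graphs. SODA 2018.
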